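# Conditional VaR and expected shortfall from a cut stationary process: a universal logarithmic barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

A process that is stationary in continuous time and has continuous paths is cut into curves, which are compared in an $L^q$ distance. Suppose that the conditional distribution of the response is $\beta$-Hölder near every curve, and that it is differentiable in the forecast horizon, with a nonzero change of predictability. We prove that these conditions force exponentially small ball probabilities on a set of curves of positive probability. No Gaussian, Markov, moment or mixing assumption is used. At such curves, no estimator of the conditional value-at-risk or expected shortfall beats the rate $(\log n)^{-(1/2-\beta/q)}$ uniformly over Hölder perturbations of the response. The exponent is optimal: kernel estimators approach it for suitable vector-valued processes, and attain it for a real process when $q=\infty$ and $\beta=1$.

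**Key words:** conditional expected shortfall; conditional value-at-risk; functional kernel estimator; functional process; lower bound; small ball probability.

## 1 Introduction

The conditional value-at-risk (CVaR) is an upper quantile of a future loss given the available information. The conditional expected shortfall (CES) is the mean loss beyond that quantile. Ferraty and Quintela-del-Río (2016), FQ hereafter, estimate both when the information is a curve. Their leading example follows a standard scheme (Bosq, 2000; Ferraty and Vieu, 2006): a stationary continuous process is cut into pieces of equal length, and each piece serves to forecast a feature of the next one.

Their rates depend on two ingredients. One is the Hölder exponent $\beta$ of the conditional distribution as a function of the curve. The other is the probability $\phi_\chi(h)$ of the ball of radius $h$ around a curve $\chi$. If $\log(1/\phi_\chi(h))$ has order $h^{-a}$, the conditional distribution is estimated at the rate $(\log n)^{-\beta/a}$. If $\phi_\chi(h)$ is a power of $h$, the rate is a power of $n$.

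Lower bounds of matching form were obtained by Mas (2012) for regression, by Chagny and Roche (2014) for the conditional distribution function, and by Chowdhury and Chaudhuri (2020) for kernel estimators. Azaïs and Fort (2013) showed that a common small ball assumption forces a finite dimension. These works start from a given small ball behavior or a given covariate law, and they put no constraint on the ratio $\beta/a$. Recent work on functional risk measures also treats the two ingredients as separate assumptions (Chaouch and Bouchentouf, 2026). One may therefore hope that a sufficiently regular process has a fast rate.

We show that for a cut stationary process the two ingredients are linked. For an $L^q$ distance, put
$$\rho=\frac12-\frac\beta q .\tag{1}$$
Assume the Hölder condition near every curve and a non-degeneracy condition on the forecast. Then $\rho>0$, and for small $h$ the bound $\phi_\chi(h)\le\exp(-c\,h^{-\beta/\rho})$ holds on a set of curves whose probability is bounded away from zero. So a rate of the above form that is valid at almost every curve must have $\beta/a\le\rho$, and polynomial rates are excluded. For the $L^2$ distance used in the simulations of FQ, the barrier is $(\log n)^{-(1-\beta)/2}$. A stronger regularity assumption thus makes the best possible rate slower.

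The reason is that a forecast which changes with the horizon has to be revised as the observation window slides. We show that, at accuracy $s$, this takes at least of the order of $s^{-2}$ revisions per period, and that each revision removes a fixed fraction of the mass of the nearby curves. The counting of revisions borrows the exponential weights argument of Littlestone and Warmuth (1994). The comparison of the squared forecast with a coarsened version of it is inspired by the energy balance argument of Constantin et al. (1994) for the Euler equation.

Section 2 describes the model and the estimators. The lower bounds are stated in Section 3, and their scope is discussed in Section 4. Section 5 gives examples showing that (1) is the right exponent, and Section 6 concludes. All proofs are in the Appendix.

## 2 Kernel estimation from a cut process

Let $(Z_t,V_t)_{t\in\mathbb R}$ be strictly stationary, where $Z$ has continuous paths in $\mathbb R^m$ and $V$ is real. Fix $\tau>0$ and a horizon $\delta\ge0$. The window ending at time $t$ is
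$$W_t=(Z_{t-\tau+u})_{0\le u\le\tau}\in\mathcal C=C([0,\tau],\mathbb R^m).$$
The data are $\mathcal X_i=W_{i\tau}$ and $Y_i=V_{i\tau+\delta}$ for $i=1,\dots,n$, and we write $\mathcal X=W_0$. The choices $V_t=Z_t$ and $V_t=\sup_{[t,t+\tau]}Z$ give the two responses proposed in FQ. Exogenous responses are also allowed.

Given a seminorm $|\cdot|_*$ on $\mathbb R^m$ and $q\in[1,\infty]$, set
$$d(\chi,\chi')=\big\|\,|\chi-\chi'|_*\big\|_{L^q[0,\tau]},\qquad \phi_\chi(h)=P\big(d(\mathcal X,\chi)\le h\big).$$
Semi-metrics based on continuous derivatives are included, by adding the derivatives to $Z$ as further coordinates. Closed and compact subsets of $\mathcal C$ always refer to the uniform norm.

Let $F(\cdot|\chi)$ be the conditional c.d.f. of $Y_i$ given $\mathcal X_i=\chi$. For $p\in(0,1)$, the CVaR $\nu_p(\chi)$ is its quantile of order $1-p$, and the CES is
$$\mu_p(\chi)=\nu_p(\chi)+p^{-1}\int_{\nu_p(\chi)}^\infty\{1-F(y|\chi)\}\,dy .$$
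The estimators $\widehat\nu_p(\chi)$ and $\widehat\mu_p(\chi)$ of FQ are the same functionals of
$$\widehat F(y|\chi)=\frac{\sum_{i=1}^nK_a(d(\chi,\mathcal X_i)/h)\int_{-\infty}^{(y-Y_i)/g}K_s(u)\,du}{\sum_{i=1}^nK_a(d(\chi,\mathcal X_i)/h)} .\tag{2}$$
Here $K_a$ lies between two positive constants on $[0,1]$ and vanishes elsewhere, and $K_s$ is a probability density on $[-1,1]$.

The bound of FQ for $\widehat F$ contains the term $h^\beta$. Their CVaR bound contains $h^{\beta/j}$ for an integer $j>1$, and their CES bound contains the squared CVaR error. None of the resulting rates is faster than $h^\beta$, and all of them require $n\phi_\chi(h)\to\infty$. We determine how small $h^\beta$ can be under this requirement.

## 3 Lower bounds

Fix a Borel function $G:\mathbb R\to[0,1]$ and put
$$f_\delta(\chi)=E[G(V_\delta)\,|\,W_0=\chi],\qquad v(\delta)=\operatorname{Var}f_\delta(\mathcal X).$$
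The main case is $G=1_{(-\infty,y]}$, for which $f_\delta=F(y|\cdot)$. The number $v(\delta)$ measures predictability at horizon $\delta$. We write $f=f_\delta$, fix $\beta\in(0,1]$, and define $\rho$ by (1).

*Assumption on the regularity in the curve.*

**(A1)** There is a Borel set $\mathcal F$ with $P(\mathcal X\in\mathcal F)=1$ such that, for each compact $K\subset\mathcal C$ and some $L_K<\infty$,
$$|f(\chi)-f(\chi')|\le L_K\,d(\chi,\chi')^\beta\qquad\text{for all }\chi,\chi'\in K\cap\mathcal F .$$

*Assumptions on the regularity in time.*

**(A2)** As $\varepsilon\downarrow0$, $\{f_{\delta+\varepsilon}(\mathcal X)-f_\delta(\mathcal X)\}/\varepsilon$ converges in $L^1$ to a limit $\dot f(\mathcal X)$.

**(A3)** As $\varepsilon\downarrow0$, $\varepsilon^{-1}E[f(W_\varepsilon)^2-f(W_0)^2\,|\,Z_u,\ \varepsilon-\tau\le u\le0]$ converges in $L^1$ to a limit $\Gamma(\mathcal X)$.

By a finite covering argument, (A1) holds if every point of the support of $\mathcal X$ has a $d$-neighborhood on which $f$ is $\beta$-Hölder. This is the usual local Hölder condition, assumed at every curve. Condition (H5) of FQ is written for a derivative $F^{(j)}$. If it holds at every curve on a common interval of values $y$, integration by parts gives (A1) with $G$ an affine transform of $\psi^{(j-1)}$, for any smooth $\psi$ supported inside that interval.

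Under (A2), $v$ has the right derivative $v'(\delta)=2E[f\dot f(\mathcal X)]$. Under (A2) and (A3), we call $\iota=\Gamma-2f\dot f$ the *news intensity*. It satisfies $E\iota(\mathcal X)=-v'(\delta)$.

**Theorem 3.1** *Assume (A1), (A2) and $v'(\delta)\ne0$. Then $\rho>0$, and there are $c,p_0>0$ such that*
$$P\big(\phi_{\mathcal X}(h)<e^{-H}\big)\ge p_0\qquad\text{whenever }H\ge1\text{ and }0<h^\beta\le cH^{-\rho}.\tag{3}$$

This result uses the Hölder condition at one horizon only. If the condition holds at all short horizons, differentiability can be dropped.

**Theorem 3.2** *Let $V_t$ be a fixed Borel function of $Z_t$, and let $G=1_{(-\infty,y]}$. Assume (A1) for every $\delta\in(0,\delta_0)$, with each $L_K$ locally bounded in $\delta$. If $P(0<f_\delta(\mathcal X)<1)>0$ for some $\delta\in(0,\delta_0)$, then the conclusion of Theorem 3.1 holds.*

The last hypothesis holds whenever the conditional c.d.f. is strictly increasing near $y$, as in condition (H4) of FQ. The next theorem extends the bound to nearly all curves at which the news intensity is nonzero.

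**Theorem 3.3** *Assume (A1)–(A3). For every $p_1>0$ there is $c>0$ such that*
$$P\big(\iota(\mathcal X)\ne0,\ \phi_{\mathcal X}(h)\ge e^{-H}\big)\le p_1\qquad\text{whenever }H\ge1\text{ and }0<h^\beta\le cH^{-\rho}.$$

For $n\ge2$, define $h_n$ and $\mathcal A_n$ by
$$h_n^\beta=c\,(2\log n)^{-\rho},\qquad \mathcal A_n=\{\chi:\phi_\chi(h_n)<n^{-2}\}.$$
Under Theorem 3.1 or 3.2, $P(\mathcal X\in\mathcal A_n)\ge p_0$ for every $n$. Under Theorem 3.3, $\mathcal A_n$ covers $\{\iota\ne0\}$ up to probability $p_1$.

**Corollary 3.4** *Let $\chi\in\mathcal A_n$.*

*(i) With probability at least $1-1/n$, the denominator of (2) vanishes for all $h\le h_n$.*

*(ii) Consider the second model with responses $Y_i'=Y_i+b_n(\mathcal X_i)$, where $b_n(x)=(h_n^\beta-d(x,\chi)^\beta)_+$. In at least one of the two models, any given estimator of the CVaR at $\chi$ has an error of at least $h_n^\beta/2$ with probability at least $(1-1/n)/2$. The same holds for the CES, when it is finite.*

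The second model has the same curves, and its mixing coefficients are no larger. Its conditional c.d.f. is $F(y-b_n(x)|x)$, and $|b_n(x)-b_n(x')|\le d(x,x')^\beta$. Hence it is Lipschitz in $y$ and $\beta$-Hölder in $x$ whenever $F$ is. Under assumptions of this kind, no estimator can guarantee a rate faster than $(\log n)^{-\rho}$ on $\mathcal A_n$.

## 4 Towards other semi-metrics and other processes

*Other semi-metrics.* It matters that $d$ treats all parts of the window alike. For the process of Subsection 5.1 and the semi-metric $|\chi(\tau)-\chi'(\tau)|$, the conditional c.d.f. is Lipschitz and $\phi_\chi(h)\ge h/\pi$ for small $h$. So (3) fails, and a semi-metric focused on the recent past can escape the barrier. Our theorems give no small ball bound for projection semi-metrics.

*Other processes.* Stationarity of the sequence $(\mathcal X_i)$ alone is not enough. Let $Z$ interpolate linearly a stationary Gaussian AR(1) sequence placed at the times $i\tau$, and let $V=Z$. The curves lie in a plane, so $\phi_\chi(h)$ has order $h^2$ and (3) fails. Yet all the hypotheses of Theorem 3.2 hold, except stationarity in continuous time.

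*Meaning of the lower bound.* Part (i) of Corollary 3.4 concerns the given process. Part (ii) concerns a class of models for the pairs $(\mathcal X_i,Y_i)$, like the class in which FQ state their theorems. The perturbed response need not be a future value of $Z$. An estimator that exploits further structure, such as the Markov property, can be faster.

## 5 Examples and attained rates

Fix $\delta\in(0,\tau)$. Let $B$ be a two-sided Brownian motion, and let $U$ be independent of $B$ and uniform on $[0,2\pi)$. Put
$$\Theta_t=e^{\mathrm i(U+B_t)},\qquad V_t=|\arg\Theta_t|\in[0,\pi].$$
Thus $\Theta$ is a stationary Brownian motion on the circle, and $V$ is a reflected Brownian motion. We take $G=1_{(-\infty,y]}$ with $0<y<\pi$.

### 5.1 Reflected Brownian motion

For $q=\infty$ and $\beta=1$, take $Z=V$ and set $\rho'=\rho=1/2$. The process is real and the response is its future value.

### 5.2 An amplitude modulated model

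Let $q\in[1,\infty]$ and $\beta\in(0,1]$ satisfy $\rho>0$, and fix any $\rho'\in(0,\rho)$. Choose $\gamma$ with $\rho'+\beta/q<\gamma<1/2$, and put
$$\lambda=\gamma(1/\beta-1),\qquad \kappa=\lambda-1/q .$$
Then $\kappa+\gamma>\rho'/\beta$. If $\beta=1$, decrease $\kappa$ slightly while keeping this inequality.

An $L^q$ distance can miss a fast move of $\Theta$ at the end of the window. We therefore raise the amplitude of the signal after such moves:
$$R_t=\max\Big\{1,\sup_{t-\tau\le u<u'\le t}\frac{|\Theta_{u'}-\Theta_u|}{(u'-u)^\gamma}\Big\},\qquad S_t=R_t^{2\lambda/\gamma}\,\Theta_t .$$

Next we integrate $S$ to the order $\kappa$. Let $I_\kappa(u)=u_+^{\kappa-1}/\Gamma(\kappa)$, where $\Gamma$ is here Euler's function. These distributions are defined for all real $\kappa$ by analytic continuation. They are homogeneous of degree $\kappa-1$, and $I_{-\kappa}*I_\kappa=I_0$ is the Dirac mass (Gel'fand and Shilov, 1964). Take a smooth function $\xi$ equal to $1$ near $0$ and vanishing on $[\delta/2,\infty)$, and set
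$$a=\xi I_\kappa,\qquad b=\xi I_{-\kappa},\qquad k=I_0-b*a .$$
We have $k=I_{-\kappa}*\{(1-\xi)I_\kappa\}+\{(1-\xi)I_{-\kappa}\}*a$, so $k$ is a smooth function. It is supported in $[0,\delta]$. The observed process is
$$Z=(a*S,\ k*S,\ k'*S)\in\mathbb C^3=\mathbb R^6,$$
and $|\cdot|_*$ is the Euclidean norm.

### 5.3 Rates

As usual, $z_n=O_{a.co.}(u_n)$ means that $\sum_nP(|z_n|>Cu_n)<\infty$ for some $C$.

**Theorem 5.1** *In both examples, $Z$ is stationary with continuous paths, $Y_i$ is a function of $\mathcal X_{i+1}$, and the pairs $(\mathcal X_i,Y_i)$ are geometrically strongly mixing. Moreover:*

*(i) $F(y|\chi)$ is Lipschitz in $y$ and $\beta$-Hölder in $\chi$, uniformly over the support of $\mathcal X$. Assumptions (A1)–(A3) hold, and $\iota(\mathcal X)>0$ almost surely.*

*(ii) For almost every $\chi$, $\log(1/\phi_\chi(h))=O(h^{-\beta/\rho'})$ as $h\to0$.*

*(iii) For almost every $\chi$, the choice $h^\beta=g=C_\chi(\log n)^{-\rho'}$ with $C_\chi$ large enough gives*
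$$|\widehat\nu_p(\chi)-\nu_p(\chi)|+|\widehat\mu_p(\chi)-\mu_p(\chi)|=O_{a.co.}\big((\log n)^{-\rho'}\big).$$

Consequently, for every pair $(q,\beta)$ with $\rho>0$, the exponent $\rho$ in Theorems 3.1 and 3.3 cannot be replaced by a smaller number.

## 6 Conclusions

For curves cut from a stationary continuous process and compared in $L^q$, the regularity of the conditional distribution limits the concentration of the curves. Under the assumptions of Section 3, this restricts the rates of FQ to $(\log n)^{-(1/2-\beta/q)}$ at best, on a set of curves of positive probability. The exponent cannot be improved.

Outside the case $(q,\beta)=(\infty,1)$, our examples are vector-valued and lose an arbitrarily small amount in the exponent. We do not know whether either feature can be removed.

## A Details of proofs

We write $E[X;D]=E[X1_D]$. Two elementary facts are used repeatedly.

First, if $u(W_0)\in L^j$ with $j\in\{1,2\}$, then $t\mapsto u(W_t)$ is continuous in $L^j$. For bounded continuous $u$ this follows from the continuity of the paths. The general case follows by density and stationarity.

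Second, under (A2) define
$$\theta(x)=2\inf_{A>0}\big\{Ax+E[\,|\dot f(\mathcal X)|;\ |\dot f(\mathcal X)|>A]\big\}.$$
This function is concave and nondecreasing, and $\theta(0+)=0$. For every $t$ and every random variable $X$ with $|X|\le1$,
$$2E|X\dot f(W_t)|\le\theta(E|X|).\tag{4}$$

**PROOF OF THEOREMS 3.1–3.3.** We rely on two lemmas. The first divides a path into a few stretches on which it is predictable. The second bounds the change of the squared forecast along these stretches.

Fix $\eta\in(0,\tau]$, $H\ge1$, $h>0$ and an integer $M$. Put $\varepsilon=\eta/M$ and $r=hH^{-1/q}$. For continuous paths $x,x'$ on $[0,\eta]$, let $d_{t,t'}(x,x')$ be their $L^q$ distance on $[t,t']$, and define
$$\omega_{t,t'}=\exp\{-(d_{t,t'}/r)^q\}\quad(q<\infty),\qquad \omega_{t,t'}=1\{d_{t,t'}\le r\}\quad(q=\infty).$$
In both cases $\omega_{0,t'}=\omega_{0,t}\,\omega_{t,t'}$. Given a probability $Q$ on paths, set
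$$\Psi_k(x)=\int\omega_{0,k\varepsilon}(x,x')\,Q(dx'),\qquad k=0,\dots,M .$$
This is nonincreasing in $k$, and it depends only on $x$ restricted to $[0,k\varepsilon]$.

The *cuts* of $x$ are defined recursively. The index $0$ is a cut, and the cut following a cut $l$ is the first $k>l$ with $\Psi_k(x)<\frac34\Psi_l(x)$. Let $l_k(x)$ be the last cut not exceeding $k$.

**Lemma 1**

*(i) If $Q\{x':d_{0,\eta}(x,x')\le h\}\ge e^{-H}$, then $\Psi_M(x)\ge e^{-2H}$.*

*(ii) If $\Psi_k(x)\ge e^{-2H}$, then $x$ has at most $7H$ cuts in $\{1,\dots,k\}$.*

*(iii) Suppose that $l_k(x)=l_{k'}(\tilde x)=l$, that $x=\tilde x$ on $[0,l\varepsilon]$, and that $\Psi_l(x)>0$. Then $d_{0,\min(k,k')\varepsilon}(x,\tilde x)\le2r$.*

Call the path of $Z$ on $[\eta-\tau,0]$ the *core*. It is common to all the windows $W_t$, $0\le t\le\eta$. Let $O_k$ be the path on $[(k+1)\varepsilon-\tau,k\varepsilon]$, which is the overlap of $W_{k\varepsilon}$ and $W_{(k+1)\varepsilon}$. Put $N_k=f(W_{k\varepsilon})$.

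**Lemma 2** *Assume (A1) and (A2). For every $\zeta>0$ there is $c>0$ with the following property. Let $H\ge1$, $0<h^\beta\le cH^{-\rho}$ and $\eta\in(0,\tau]$, and let $\mathcal E$ be an event determined by the core. For all large $M$ there are events $D_0,\dots,D_{M-1}\subset\mathcal E$ such that:*

*(i) $D_k$ is determined by $O_k$, and the indices $k$ for which $D_k$ occurs always form an interval;*

*(ii) outside an event of probability at most $\zeta$, all the $D_k$ occur on $\mathcal E\cap\{\phi_{W_0}(h)\ge e^{-H},\ \phi_{W_\eta}(h)\ge e^{-H}\}$;*

*(iii)* $\displaystyle\Big|\sum_{k=0}^{M-1}E\big[N_{k+1}^2-N_k^2-2\varepsilon N_k\dot f(W_{k\varepsilon});\ D_k\big]\Big|\le3\zeta .$

**Proof of Lemma 1.** (i) On the ball of radius $h$, the weight $\omega_{0,\eta}$ is at least $e^{-H}$.

(ii) We have $\Psi_0\le1$, each cut multiplies $\Psi$ by less than $3/4$, and $2/\log(4/3)<7$.

(iii) Put $t=l\varepsilon$ and $t'=\min(k,k')\varepsilon$. Let $Q'$ be the probability with density $\omega_{0,t}(x,\cdot)/\Psi_l(x)$ with respect to $Q$. It is the same for $x$ and $\tilde x$. Neither path has a cut in $(l,\min(k,k')]$, so
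$$\int\{\omega_{t,t'}(x,x')+\omega_{t,t'}(\tilde x,x')\}\,Q'(dx')\ge\tfrac32 .$$
Since the weights are at most $1$, some $x'$ has both weights at least $1/2$. This $x'$ is within $r$ of both paths on $[t,t']$. The two paths agree before $t$, and the claim follows. ∎

**Proof of Lemma 2.**

*Step 1: labels.* By tightness, there are a bound $B_0$ and a modulus of continuity $w$ that $Z$ obeys on $[-\tau,\tau]$ with probability at least $1-\zeta$. Call a piece of path *tame* if it obeys them. The curves bounded by $B_0$ with modulus $3w$ form a compact set. Let $L>0$ be its constant in (A1), and put $s=L(5r)^\beta$. Then
$$s\le5^\beta Lc\,H^{-1/2}.\tag{5}$$

Define the right arm $x^+(t)=Z_t$ and the left arm $x^-(t)=Z_{\eta-\tau-t}$, for $0\le t\le\eta$. The window $W_{k\varepsilon}$ consists of the core, $k$ steps of $x^+$ and $M-k$ steps of $x^-$. The overlap $O_k$ consists of the core, $k$ steps of $x^+$ and $M-k-1$ steps of $x^-$.

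Cut each arm as above, with $Q$ equal to its own law. Say that an arm is *alive at $k$* if it is tame on $[0,k\varepsilon]$ and $\Psi_k\ge e^{-2H}$. Let $D_k$ be the event that $\mathcal E$ occurs, the core is tame, $x^+$ is alive at $k$, and $x^-$ is alive at $M-k-1$.

An arm alive at $k$ is alive at all earlier indices, which gives (i). The right arm is a part of $W_\eta$ and the left arm is a part of $W_0$. Their balls of radius $h$ therefore have masses at least $\phi_{W_\eta}(h)$ and $\phi_{W_0}(h)$. Lemma 1(i) now gives (ii).

On $D_k$, let the *label* $\Lambda_k$ record the two indices $l_k(x^+)$ and $l_{M-k-1}(x^-)$, the core, and both arms up to these indices. Outside $D_k$, put $\Lambda_k=\partial$. The label is a function of $O_k$. As $k$ increases, it changes only at the ends of the interval in (i), or at a cut of an arm that is alive. By Lemma 1(ii),
$$\sum_{k=1}^{M-1}1\{\Lambda_{k-1}\ne\Lambda_k\}\le14H+2\le16H .\tag{6}$$

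*Step 2: a label determines the forecast up to $s$.* Let $T_k$ be the event that $W_{k\varepsilon}\in\mathcal F$ and that the three parts of this window are tame. Up to null sets, $D_k\setminus T_k$ requires the left arm to stop being tame exactly at step $M-k$. Likewise, $D_k\setminus T_{k+1}$ requires the right arm to stop being tame exactly at step $k+1$. Hence
$$\sum_kP(D_k\setminus T_k)\le\zeta,\qquad\sum_kP(D_k\setminus T_{k+1})\le\zeta.\tag{7}$$

Fix $k\in\{0,\dots,M\}$, and let $j,j'$ range over $\{k-1,k\}\cap\{0,\dots,M-1\}$. Take two outcomes in $T_k$ such that $\Lambda_j$ for the first equals $\Lambda_{j'}$ for the second, and this label is not $\partial$. Their cores agree. By Lemma 1(iii), their right arms are within $2r$ over all of the part contained in $W_{k\varepsilon}$, except possibly its last step. The same holds for their left arms.

By tameness, these last steps add $O(\varepsilon^{1/q})$ to the distance if $q<\infty$, and $O(w(\varepsilon))$ if $q=\infty$. For large $M$ the two windows are therefore within $5r$, and the two values of $N_k$ differ by at most $s$.

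Let $J$ be uniform on the allowed indices $j$ and independent of the process. Put $z_k(\cdot)=E[N_k\,|\,\Lambda_J=\cdot\,,T_k]$. Given $T_k$ and a value of $\Lambda_J$ other than $\partial$, the variable $N_k$ lies in a set of diameter at most $s$. So, for each allowed $j$,
$$|N_k-z_k(\Lambda_j)|\le s\qquad\text{almost surely on }D_j\cap T_k.\tag{8}$$

*Step 3: the prediction errors almost cancel.* Define
$$\mathcal R_{k,j}=\inf_uE[(N_k-u(\Lambda_j))^2;D_j],\qquad\widetilde{\mathcal R}_{k,j}=\inf_uE[(N_k-u(\Lambda_j))^2;D_j\cap T_k],$$
where $u$ ranges over measurable functions with values in $[0,1]$. Then
$$0\le\mathcal R_{k,j}-\widetilde{\mathcal R}_{k,j}\le P(D_j\setminus T_k),\qquad \widetilde{\mathcal R}_{k,j}\le s^2 .$$

By (8), projecting $u$ onto $[z_k-s,z_k+s]$ does not increase the second expectation. In $\widetilde{\mathcal R}_{k,j}$ we may thus assume $|u-z_k|\le s$. For such $u$, the integrands for $j=k-1$ and $j=k$ both lie in $[0,4s^2]$, and they coincide when $\Lambda_{k-1}=\Lambda_k$. Therefore
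$$|\widetilde{\mathcal R}_{k,k-1}-\widetilde{\mathcal R}_{k,k}|\le4s^2P(\Lambda_{k-1}\ne\Lambda_k),\qquad1\le k\le M-1 .$$
Sum over $k$, add the end terms $\widetilde{\mathcal R}_{M,M-1}-\widetilde{\mathcal R}_{0,0}$, and use (6) and (7). This gives
$$\Big|\sum_{k=0}^{M-1}(\mathcal R_{k+1,k}-\mathcal R_{k,k})\Big|\le65s^2H+2\zeta.\tag{9}$$

*Step 4: identification of the sum.* Put $u_k=E[N_k|\Lambda_k]$, $u_k'=E[N_{k+1}|\Lambda_k]$ and $\Delta_\varepsilon=(f_{\delta+\varepsilon}-f_\delta)/\varepsilon$.

By stationarity, $N_{k+1}$ and $f_{\delta+\varepsilon}(W_{k\varepsilon})$ are conditional expectations of the same variable $G(V_{(k+1)\varepsilon+\delta})$, given $W_{(k+1)\varepsilon}$ and $W_{k\varepsilon}$ respectively. The label $\Lambda_k$ is a function of either window. Hence $u_k'-u_k=\varepsilon E[\Delta_\varepsilon(W_{k\varepsilon})|\Lambda_k]$, and
$$\mathcal R_{k+1,k}-\mathcal R_{k,k}=E\big[N_{k+1}^2-N_k^2-\varepsilon(u_k+u_k')\Delta_\varepsilon(W_{k\varepsilon});\ D_k\big].$$
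Now write
$$(u_k+u_k')\Delta_\varepsilon-2N_k\dot f=(u_k+u_k')(\Delta_\varepsilon-\dot f)+(u_k'-u_k)\dot f+2(u_k-N_k)\dot f .$$
By (A2) and (4), the first two terms tend to zero in $L^1$ as $M\to\infty$, uniformly in $k$. By (4), the third has $L^1$ norm on $D_k$ at most $\theta(\mathcal R_{k,k}^{1/2})$. By (7), the average of $\mathcal R_{k,k}$ over $k$ is at most $s^2+\zeta/M$.

Concavity and (9) therefore bound the left side of (iii) by
$$65s^2H+2\zeta+\tau\theta\big(\sqrt{s^2+\zeta/M}\big)+o(1).$$
By (5), it is enough to choose $c$ with $65(5^\beta Lc)^2+\tau\theta(2\cdot5^\beta Lc)\le\zeta/2$. ∎

**Proof of Theorem 3.1.** Choose $\zeta>0$ with $9\zeta+\tau\theta(3\zeta)<\tau|v'(\delta)|$, and take $c$ from Lemma 2. Suppose that (3) fails with $p_0=\zeta$ for some admissible pair $(h,H)$. Apply the lemma with $\eta=\tau$ and $\mathcal E$ the whole space. By (ii), all the $D_k$ occur outside an event of probability at most $3\zeta$.

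By (i), the sum $\sum_k(N_{k+1}^2-N_k^2)1_{D_k}$ telescopes and has modulus at most $1$. When all the $D_k$ occur, it equals $N_M^2-N_0^2$, which has mean zero. Its expectation thus has modulus at most $6\zeta$.

By (4), $\sum_k2\varepsilon E[N_k\dot f(W_{k\varepsilon});D_k]$ differs from $\tau v'(\delta)$ by at most $\tau\theta(3\zeta)$. Part (iii) then gives $\tau|v'(\delta)|\le9\zeta+\tau\theta(3\zeta)$, a contradiction. This proves (3).

If $\rho\le0$, then $h=c^{1/\beta}$ is admissible for every $H\ge1$, and (3) gives $P(\phi_{\mathcal X}(h)=0)>0$. This is impossible because $(\mathcal C,d)$ is separable. ∎

**Proof of Theorem 3.2.** The map $\delta\mapsto G(V_\delta)$ is continuous in $L^2$, and so is $\delta\mapsto f_\delta(\mathcal X)$. Since $G(V_0)$ is an indicator determined by $W_0$,
$$v(0)-v(\delta)=E[f_\delta(\mathcal X)\{1-f_\delta(\mathcal X)\}].$$
Hence there are $0<\delta_1<\delta_2<\delta_0$ with $v(\delta_1)\ne v(\delta_2)$.

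For $0<t_0<\delta_0-\delta_2$, consider the new response process $\bar V_t=t_0^{-1}\int_0^{t_0}G(V_{t+u})\,du$, with the identity on $[0,1]$ in place of $G$. Its forecast $\bar f_\delta=t_0^{-1}\int_0^{t_0}f_{\delta+u}\,du$ is continuously differentiable in $L^2$. For small $t_0$, its variance satisfies $\bar v(\delta_1)\ne\bar v(\delta_2)$. So $\bar v'(\delta)\ne0$ for some $\delta\in(\delta_1,\delta_2)$.

A subsequence of the Riemann sums for $\bar f_\delta$ converges almost surely. These sums satisfy (A1) with common constants, so $\bar f_\delta$ satisfies (A1). Theorem 3.1 applies to $\bar V$, and its conclusion involves only $Z$. ∎

**Proof of Theorem 3.3.** It suffices to prove, for all $\iota_0>0$ and $p_1\in(0,1)$, that for small $c$ the set
$$\mathcal B=\{\chi:\iota(\chi)\ge2\iota_0,\ \phi_\chi(h)\ge e^{-H}\}$$
has probability at most $p_1$. Indeed, the case $\iota\le-2\iota_0$ is symmetric, and $P(0<|\iota(\mathcal X)|<2\iota_0)\to0$ as $\iota_0\to0$.

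Let $\iota_\eta$ be the conditional expectation of $\iota(W_0)$ given the core. As $\eta\downarrow0$, it converges to $\iota(W_0)$ in $L^1$, by martingale convergence and the continuity of the paths. So there is $\eta_0\le\tau$ such that
$$E|\iota(W_t)-\iota_\eta|\le\iota_0p_1^2/16\qquad\text{for }0<\eta\le\eta_0,\ 0\le t\le\eta.\tag{10}$$
Put $n_0=\lceil2/p_1\rceil$. Choose $\zeta<\min\{p_1^2/16,\ \eta_0\iota_0p_1^2/(24n_0)\}$, and take $c$ from Lemma 2.

Suppose that $P(\mathcal X\in\mathcal B)=p_2>p_1$. Consider the $n_0$ events $\{W_{j\eta_0/n_0}\in\mathcal B\}$, $1\le j\le n_0$. The number of them that occur has second moment at least $n_0^2p_2^2$. So two of them intersect with probability at least $p_2^2-p_2/n_0\ge p_1^2/2$. By stationarity, some $\eta\in[\eta_0/n_0,\eta_0]$ satisfies
$$P(W_0\in\mathcal B,\ W_\eta\in\mathcal B)\ge p_1^2/2 .$$

Apply Lemma 2 with this $\eta$ and $\mathcal E=\{\iota_\eta\ge\iota_0\}$. By (10) and Markov's inequality, $P(\{W_0\in\mathcal B\}\setminus\mathcal E)\le p_1^2/16$. Part (ii) then gives $P(D_k)\ge p_1^2/4$ for every $k$. Since $D_k\subset\mathcal E$, (10) yields
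$$E[\iota(W_{k\varepsilon});D_k]\ge\iota_0p_1^2/8 .$$
Because $D_k$ is determined by $O_k$, (A3) shows that the sum in (iii) equals $\varepsilon\sum_kE[\iota(W_{k\varepsilon});D_k]+o(1)$ as $M\to\infty$. Hence $\eta\iota_0p_1^2/8\le3\zeta$, which contradicts the choice of $\zeta$. ∎

**PROOF OF COROLLARY 3.4.** The ball of radius $h_n$ around $\chi$ contains one of the $\mathcal X_i$ with probability at most $n\phi_\chi(h_n)\le1/n$. This proves (i).

For (ii) we use the classical two-point argument (Tsybakov, 2009). When that ball contains no observation, the two samples coincide. The two targets differ by $b_n(\chi)=h_n^\beta$, since the CVaR and the CES commute with translations. On this event one of the two errors is at least $h_n^\beta/2$, so the two error probabilities add up to at least $1-1/n$. ∎

**PROOF OF THEOREM 5.1.** In the model of Subsection 5.2, fix $\gamma'\in(\gamma,1/2)$. We keep only the paths of $\Theta$ that are locally $\gamma'$-Hölder, which is almost all of them. The main point is the following lemma.

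**Lemma 3** *In the model of Subsection 5.2:*

*(i) the paths of $Z$ are locally of Hölder class $C^\sigma$, where $\sigma=\rho'/\beta$;*

*(ii) there is a constant $C$ such that any two paths $\Theta,\widetilde\Theta$ satisfy $|\Theta_0-\widetilde\Theta_0|\le C\,d(W_0,\widetilde W_0)^\beta$.*

**Proof of Lemma 3.** (i) On a bounded time interval, the ratios defining $R_t$ are at most $1$ when $u'-u$ is below a positive threshold that depends on the path. These ratios can be discarded. The remaining ones, with $t-u$ and $t-u'$ held fixed, are $\gamma'$-Hölder in $t$ with a common constant. Hence $R$ and $S$ are locally $\gamma$-Hölder.

We use the Hardy–Littlewood theorem on fractional integrals and derivatives (see Samko et al., 1993). If a compactly supported function is $\gamma$-Hölder and $0<\sigma<\kappa+\gamma$, then its convolution with $I_\kappa$ is locally of class $C^\sigma$. Since $a$ has compact support, $S$ can be localized by a smooth cutoff. The functions $a-I_\kappa$ and $k$ are smooth, so (i) follows.

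(ii) Put $D=d(W_0,\widetilde W_0)$. Let $\psi$ be a smooth probability density supported in $(0,1)$, and set $\psi_\ell=\ell^{-1}\psi(\cdot/\ell)$. We first show that
$$|\psi_\ell*(S-\widetilde S)(t)|\le C\ell^{-\lambda}D\qquad\text{whenever }[t-\ell,t]\subset[-\tau/2,0].\tag{11}$$
The starting point is the identity
$$S=b*(a*S)+k*S .\tag{12}$$
On $[-\tau,0]$, the function $k*(S-\widetilde S)$ and its derivative have $L^q$ norms at most $D$. This function is therefore bounded there by $CD$. The function $\psi_\ell*b$ is supported in $[0,\ell+\delta/2]$, and $t-\ell-\delta/2\ge-\tau$. By Hölder's inequality, (11) reduces to $\|\psi_\ell*b\|_{q'}\le C\ell^{-\lambda}$, where $q'$ is conjugate to $q$.

If $\beta=1$, then $\kappa<-1/q$, so $b\in L^{q'}$ and the bound holds with $\lambda=0$. If $\beta<1$, homogeneity gives
$$\psi_\ell*I_{-\kappa}=\ell^{-\kappa-1}(\psi*I_{-\kappa})(\cdot/\ell).$$
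The function $\psi*I_{-\kappa}$ is smooth, vanishes on the negative half-line, and is $O(u^{-\kappa-1})$ at infinity. It belongs to $L^{q'}$ because $\kappa+1/q=\lambda>0$. Thus $\|\psi_\ell*I_{-\kappa}\|_{q'}=C\ell^{-\lambda}$. The remainder $\psi_\ell*(b-I_{-\kappa})$ is bounded on $[0,\tau]$, uniformly in $\ell$. This proves (11).

Now let $\Delta=|\Theta_0-\widetilde\Theta_0|>0$ and $\mathbf e=(\Theta_0-\widetilde\Theta_0)/\Delta$. Both points lie on the unit circle, so $\langle\Theta_0,\mathbf e\rangle=-\langle\widetilde\Theta_0,\mathbf e\rangle=\Delta/2$. Let $T$ be the largest number in $(0,\tau/2]$ such that, on $[-T,0]$, both paths stay within $\Delta/4$ of their values at $0$. On this interval,
$$\langle S_t-\widetilde S_t,\mathbf e\rangle\ge\big(R_t^{2\lambda/\gamma}+\widetilde R_t^{2\lambda/\gamma}\big)\Delta/4 .\tag{13}$$

If $T=\tau/2$, then (11) and (13) give $\Delta\le CD$. This is enough, because $\Delta\le2$ and $\beta\le1$.

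Otherwise we may assume that $|\Theta_{-T}-\Theta_0|=\Delta/4$. Let $R^*_t$ be the maximum of $1$ and the $\gamma$-Hölder seminorm of $\Theta$ on $[-T,t]$. It is continuous and nondecreasing, with $R^*_{-T}=1$ and $R^*_t\le R_t$. For $j\ge0$, let $t_j$ be the first time in $[-T,0]$ at which $R^*$ reaches $2^j$, or $0$ if there is none. With $\ell_j=t_{j+1}-t_j$,
$$\Delta/4\le\sum_{j\ge0}2^{j+1}\ell_j^\gamma .$$
Since $\sum_{j\ge0}2^{-j-1}=1$, some $j$ satisfies $4^j\ell_j^\gamma\ge\Delta/16$. On $[t_j,t_{j+1}]$ we have $R_t\ge2^j$. Applying (11) and (13) on that interval gives
$$CD\ge\frac\Delta4\,(4^j\ell_j^\gamma)^{\lambda/\gamma}\ge\frac\Delta4\Big(\frac\Delta{16}\Big)^{1/\beta-1},$$
which proves (ii). ∎

We now treat the two examples together.

*Structure.* Stationarity is clear from the construction. By (12) and $\Theta=S/|S|$, the response $Y_i$ is determined by $\mathcal X_{i+1}$; this is immediate in Subsection 5.1. The curve $\mathcal X_i$ is a function of $\Theta$ on $[(i-3)\tau,i\tau]$. The transition density of $\Theta$ over time $\tau$ is bounded below, so the pairs are geometrically mixing.

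*Theorem 5.1-(i).* Let $\varphi$ be the wrapped normal density with variance parameter $\delta$. Given the past of $\Theta$ up to time $0$, with $\Theta_0=e^{\mathrm i\alpha}$, the variable $V_\delta$ has density $\varphi(y-\alpha)+\varphi(y+\alpha)$ on $[0,\pi]$. This density is smooth, bounded below and even in $\alpha$.

In Subsection 5.1, $V_0$ is a Lipschitz function of $W_0$. In Subsection 5.2, $\Theta_0$ is a $\beta$-Hölder function of $W_0$ by Lemma 3, and this function extends by continuity to the support of $\mathcal X$. This gives the stated regularity of $F$, and (A1).

Write $f(W_0)=u(\alpha)$. The heat equation gives (A2), with $\dot f=u''/2$. For small $\varepsilon$, the path of $Z$ on $[\varepsilon-\tau,0]$ still determines $V_0$, by (12) in the second example. The Markov property then gives (A3), with $\Gamma=(u^2)''/2$. Hence $\iota=(u')^2$. The function $u$ is analytic, and its first Fourier coefficient is a nonzero multiple of $\sin y$. It is therefore not constant, and $\iota(\mathcal X)>0$ almost surely.

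*Theorem 5.1-(ii).* By Theorem 6.1 of Dereich and Lifshits (2005), for almost every Brownian path $x$, the quantity $-h^2\log P(\|B-x\|_\infty\le h)$ has a finite limit as $h\to0$. Since $V$ is a Lipschitz image of $U+B$, this settles Subsection 5.1.

For Subsection 5.2, a ball of $C^\sigma([0,\tau])$ can be covered by $N(h)=\exp\{O(h^{-1/\sigma})\}$ sets of $d$-diameter at most $h$ (Kolmogorov and Tikhomirov, 1959). If one of these sets contains a curve with $\phi_\chi(h)\le h/N(h)$, its mass is at most $h/N(h)$. All such curves in the ball thus have total mass at most $h$. The Borel–Cantelli lemma along $h=2^{-j}$ and the monotonicity of $\phi_\chi$ prove the claim on each ball. By Lemma 3(i), countably many balls carry the law of $\mathcal X$.

*Theorem 5.1-(iii).* By (ii), a large $C_\chi$ ensures that $\phi_\chi(h)\ge n^{-1/4}$ for large $n$. Put $K_i=K_a(d(\chi,\mathcal X_i)/h)$. Given $\Theta$ up to time $(i-4)\tau$, the mean of $K_i$ is at least a constant times $\phi_\chi(h)$. Azuma's inequality along $i=4,8,\dots$ shows that $\sum_iK_i\ge c'n^{3/4}$ for some $c'>0$, outside events with summable probabilities.

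For each $y$, the variables $K_i\{1_{Y_i\le y}-F(y|\mathcal X_i)\}$ are bounded martingale differences, by the Markov property and $\delta<\tau$. By Azuma's inequality, their sum has modulus at most $n^{3/5}$ at all the points $y=\pi j/n$, $0\le j\le n$, again outside events with summable probabilities.

Monotonicity in $y$, part (i) and the bounded support of $K_s$ now give
$$\sup_y|\widehat F(y|\chi)-F(y|\chi)|=O(h^\beta+g)+O_{a.co.}(n^{-3/20}).$$
The conditional density is bounded below on $[0,\pi]$, so the same bound holds for $\widehat\nu_p(\chi)-\nu_p(\chi)$. Both distributions are supported in $[-g,\pi+g]$, so the formula for $\mu_p$ in Section 2 transfers the bound to the CES. ∎

## References

Azaïs, J.-M., Fort, J.-C. (2013). Remark on the finite-dimensional character of certain results of functional statistics. *C. R. Math.* 351: 139-141.

Bosq, D. (2000). *Linear Processes in Function Spaces*. Lecture Notes in Statistics 149. New York: Springer.

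Chagny, G., Roche, A. (2014). Adaptive and minimax estimation of the cumulative distribution function given a functional covariate. *Electron. J. Stat.* 8: 2352-2404.

Chaouch, M., Bouchentouf, A.A. (2026). Conditional extreme market risk forecasting from intraday return curves. arXiv:2611.38974.

Chowdhury, J., Chaudhuri, P. (2020). Convergence rates for kernel regression in infinite-dimensional spaces. *Ann. Inst. Statist. Math.* 72: 471-509.

Constantin, P., E, W., Titi, E.S. (1994). Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Comm. Math. Phys.* 165: 207-209.

Dereich, S., Lifshits, M.A. (2005). Probabilities of randomly centered small balls and quantization in Banach spaces. *Ann. Probab.* 33: 1397-1421.

Ferraty, F., Quintela-del-Río, A. (2016). Conditional VaR and expected shortfall: a new functional approach. *Econometric Reviews* 35: 263-292.

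Ferraty, F., Vieu, P. (2006). *Nonparametric Functional Data Analysis*. New York: Springer.

Gel'fand, I.M., Shilov, G.E. (1964). *Generalized Functions*, Vol. 1. New York: Academic Press.

Kolmogorov, A.N., Tikhomirov, V.M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14(2): 3-86.

Littlestone, N., Warmuth, M.K. (1994). The weighted majority algorithm. *Inform. and Comput.* 108: 212-261.

Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Stat.* 6: 1745-1778.

Samko, S.G., Kilbas, A.A., Marichev, O.I. (1993). *Fractional Integrals and Derivatives: Theory and Applications*. Yverdon: Gordon and Breach.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.
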